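\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Short Proof of Meng's Theorem on the Backward Stochastic Riccati Equation with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
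Let the cost
\[
\EE\int_0^T\big[\la Q_tX_t,X_t\ra+\la N_tu_t,u_t\ra\big]dt+\EE\la MX_T,X_T\ra
\]
be minimized along a linear system driven by a Brownian motion and a Poisson random measure of finite intensity. The coefficients are random and bounded, $Q$ and $M$ are nonnegative, and $N$ is uniformly positive. Meng (2011) solved the associated matrix Riccati equation when the control does not act on the jumps and the coefficients are adapted to the noises on which the control does not act.

We give a short proof of this theorem. Multiplying the feedback gain by a scalar cutoff produces one backward equation with a globally Lipschitz generator. Its solution equals the cost of the damped feedback and is at most the cost of the zero control, so the cutoff is never active. The same upper bound gives uniqueness among nonnegative square integrable solutions. An example shows that square integrability alone does not give uniqueness. With one more observation, the proof also allows the control to act on the jumps. Generators that are nonlinear in the Brownian martingale term are not treated.
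\end{abstract}

\section{Introduction}

The optimal control of a linear quadratic (LQ) problem is a linear feedback of the state, with a gain computed from a Riccati equation. For stochastic systems with deterministic coefficients this is an ordinary differential equation. Wonham \cite{Won} solved it by Bellman's quasi-linearization, in which the solution is the decreasing limit of the costs of a sequence of feedbacks.

With random coefficients the Riccati equation is a backward stochastic differential equation (BSDE). Bismut \cite{Bis} used a fixed point argument to treat generators that are linear in the martingale term; see Guatteri and Tessitore \cite{GT} for a local contraction and continuation argument in infinite dimensions. In 1992 Peng \cite{Peng} treated Bismut's case by Wonham's method. Tang solved the general Brownian equation, first by stochastic flows \cite{T03} and later by dynamic programming \cite{T15}.

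For systems with Poisson jumps, Meng \cite{Meng} derived in 2011 the matrix backward stochastic Riccati differential equation with jumps (BSRDEJ), whose unknown is a triple $(K,L,H)$. The main theorem of that paper, \cite[Theorem 5.3]{Meng}, gives existence and uniqueness in a case where the generator is linear in the martingale terms $L$ and $H$. Its proof constructs a sequence $(K_j,L_j,H_j)$ by quasi-linearization, shows that $K_j$ decreases and that $(L_j,H_j)$ is Cauchy, and passes to the limit. Uniqueness takes a separate comparison argument. Zhang, Dong and Meng \cite{ZDM} later solved the general BSRDEJ, and in 2026 Ding, Wen, Xiong and Zhang \cite{DWXZ} allowed indefinite weights under a uniform convexity condition. These more general results rest on dynamic programming, aggregation of the value process, the Doob--Meyer decomposition and inverse flows between jump times.

Our purpose is to prove Meng's theorem from one Lipschitz BSDE and one It\^o identity. The nonlinear term of the generator is $-R$, where $R=\hat B\hat N^{-1}\hat B^*$, and the optimal gain is $U=\hat N^{-1}\hat B^*$. For any number $\varphi\in[0,1]$,
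\begin{equation}\label{eq:key}
u=-\varphi Ux\quad\Longrightarrow\quad
\la\hat Nu,u\ra+2\la\hat Bu,x\ra=-\varphi(2-\varphi)\la Rx,x\ra .
\end{equation}
We take for $\varphi$ a cutoff function of $K$ and replace $R$ by $\varphi(2-\varphi)R$, which makes the generator globally Lipschitz. By \eqref{eq:key} the solution is still exactly the cost of a feedback, so it is nonnegative. The modified term keeps its sign, so the solution is at most the cost of the zero control. These two bounds force $\varphi=1$. Apart from the classical theory of Lipschitz equations, which \cite{Meng} also uses, there is no approximating sequence, no estimate of $L$ or $H$, and no continuation in time.

Several ingredients are borrowed. Reading the Riccati equation as the cost equation of a feedback goes back to \cite{Won}. Lemma \ref{lem:id} is the usual verification computation; compare \cite[Lemma 5.4]{Meng} and \cite[Lemma 3.1]{QZ}. The bound by the zero control is standard. Truncation is a familiar tool for scalar Riccati equations, where scalar comparison theorems are available; see Hu and Zhou \cite{HZ}. What we add is the use of \eqref{eq:key} to truncate the matrix equation without losing its meaning as a cost. We do not know of an earlier proof along these lines.

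Section 2 fixes the notation and recalls two classical lemmas. Section 3 states the control problem. Section 4 proves the theorem, deduces the optimal feedback, and extends the argument to controlled jumps.

\section{Notation and Preliminaries}

Fix $T>0$. A complete probability space carries a Brownian motion $W=(W^1,\dots,W^d)$ and an independent Poisson random measure $\mu$ on $Z\times(0,T]$, where $Z\subset\RR$ is a Borel set. The compensator of $\mu$ is $\nu(d\theta)dt$ with $\nu(Z)<\infty$, and $\tilde\mu=\mu-\nu(d\theta)dt$. Let $\FF=\{\cF_t\}$ be the augmented filtration of $W$ and $\mu$. Fix $0\le d_1\le d$, and let $\FF^*=\{\cF^*_t\}$ be the augmented filtration of $W^1,\dots,W^{d_1}$ and $\mu$. We use the following notation.

\begin{itemize}
\item $A^*$ and $|A|=\sqrt{\operatorname{tr}(AA^*)}$: the transpose and the norm of a matrix.
\item $S^n$: the symmetric $n\times n$ matrices, ordered as quadratic forms.
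\item $\EE_t$: the conditional expectation given $\cF_t$.
\item $\cS^p$: the c\`adl\`ag $\FF$-adapted processes $Y$ with $\EE\sup_t|Y_t|^p<\infty$.
\item $\cL^2$: the $\FF$-predictable processes $L$ with $\EE\int_0^T|L_t|^2dt<\infty$.
\item $\cL^{\nu,2}$: the $\FF$-predictable fields $H$ with $\EE\int_0^T\!\int_Z|H_t(\theta)|^2\nu(d\theta)dt<\infty$.
\item $\cH$: the triples $(K,L,H)\in\cS^2\times(\cL^2)^d\times\cL^{\nu,2}$ with $S^n$-valued components and with $L^i=0$ for $i>d_1$.
\end{itemize}

In $dt$-integrals we do not distinguish a c\`adl\`ag process from its left limit. Besides basic stochastic calculus we need two classical facts, both about globally Lipschitz equations. The first is the usual moment bound, recalled for instance in \cite[Lemma 2.3]{ZDM}. The second is due to Tang and Li \cite{TL}; see also \cite{BBP}.

\begin{lem}\label{lem:sde}
Let $\alpha,\beta^i,\gamma$ be bounded, predictable and matrix-valued, and let $b,\sigma^i\in\cL^2$ and $\pi\in\cL^{\nu,2}$. For $(t,x)\in[0,T]\times\RR^n$, the equation
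\[
dX_s=(\alpha X_s+b)ds+\sum_{i=1}^d(\beta^iX_s+\sigma^i)dW^i_s+\int_Z(\gamma X_{s-}+\pi)\tilde\mu(d\theta,ds),\qquad X_t=x,
\]
has a unique solution on $[t,T]$. It lies in $\cS^2$, and in $\cS^4$ if $b,\sigma^i,\pi$ vanish.
\end{lem}

\begin{lem}\label{lem:bsde}
Let $f(t,\omega,K,L,H)\in S^n$ be predictable in $(t,\omega)$ and uniformly Lipschitz in $(K,L,H)\in S^n\times(S^n)^d\times L^2(\nu;S^n)$, with $f(\cdot,0,0,0)\in\cL^2$. Let $\xi$ be $S^n$-valued, square integrable and $\cF_T$-measurable. Then
\[
-dK_t=f(t,K_t,L_t,H_t)dt-\sum_{i=1}^dL^i_tdW^i_t-\int_ZH_t(\theta)\tilde\mu(d\theta,dt),\qquad K_T=\xi,
\]
has a unique solution in $\cS^2\times(\cL^2)^d\times\cL^{\nu,2}$.
\end{lem}

\begin{rmk}\label{rmk:star}
If $f$ is $\FF^*$-predictable and $\xi$ is $\cF^*_T$-measurable, this solution is $\FF^*$-adapted and lies in $\cH$. Indeed, put $L^i=0$ for $i>d_1$ and apply the lemma in $\FF^*$. The result is also a solution in $\FF$.
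\end{rmk}

\section{Formulation of the Problem and an Elementary Result}

The admissible controls are the $\RR^m$-valued processes $u\in\cL^2$. For $(t,x)\in[0,T]\times\RR^n$ the state solves
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
dX_s&=(A_sX_s+B_su_s)ds+\sum_{i=1}^d(C^i_sX_s+D^i_su_s)dW^i_s+\int_ZE_s(\theta)X_{s-}\tilde\mu(d\theta,ds),\\
X_t&=x,
\end{aligned}\right.
\end{equation}
and the cost is
\[
J(t,x;u)=\EE_t\Big[\int_t^T\big(\la Q_sX_s,X_s\ra+\la N_su_s,u_s\ra\big)ds+\la MX_T,X_T\ra\Big].
\]
The following assumptions are those of \cite[Theorem 5.3]{Meng}. They are in force throughout.

\begin{ass}\label{ass:1}
The coefficients $A,B,C^i,D^i,E,Q,N$ are $\FF^*$-predictable and bounded uniformly in all their arguments. The matrix $M$ is bounded and $\cF_T^*$-measurable. For $i\le d_1$ we have $D^i=0$.
\end{ass}

\begin{ass}\label{ass:2}
The weights $Q,M,N$ are symmetric, with $Q\ge0$, $M\ge0$ and $N\ge\delta I$ for a constant $\delta>0$.
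\end{ass}

After a change on a null set, we may assume that these bounds hold everywhere.

\begin{pro}\label{pro}
Given $x\in\RR^n$, minimize $J(0,x;u)$ over the admissible controls.
\end{pro}

Choose a constant $\lambda\ge0$ with $A+A^*+\sum_iC^{i*}C^i+\int_ZE^*E\,d\nu\le\lambda I$, and put
\[
c=e^{\lambda T}\big(\sup|M|+T\sup|Q|\big).
\]

\begin{lem}\label{lem:zero}
For every $(t,x)$ we have $J(t,x;0)\le c|x|^2$ a.s.
\end{lem}

\begin{proof}
For $u=0$, It\^o's formula shows that $e^{-\lambda s}|X_s|^2$ is a nonnegative local supermartingale. Hence $\EE_t|X_s|^2\le e^{\lambda T}|x|^2$ for $t\le s\le T$.
\end{proof}

\section{Backward Stochastic Riccati Equation with Jumps}

\subsection{The equation}

Omitting the arguments of the coefficients, put
\begin{align*}
G(t,K,L,H)&=KA+A^*K+\sum_{i=1}^d\big(C^{i*}KC^i+L^iC^i+C^{i*}L^i\big)\\
&\quad+\int_Z\big(HE+E^*H+E^*(K+H)E\big)d\nu,\\
\hat B(t,K)&=KB+\sum_{i>d_1}C^{i*}KD^i,\qquad
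\hat N(t,K)=N+\sum_{i>d_1}D^{i*}KD^i .
\end{align*}
Where $\hat N$ is invertible, define the gain and the nonlinear term by
\[
U(t,K)=\hat N^{-1}\hat B^*,\qquad R(t,K)=\hat B\hat N^{-1}\hat B^* .
\]
Then $R=\hat BU=U^*\hat NU$, which gives \eqref{eq:key}. All the backward equations below have the form
\begin{equation}\label{eq:gamma}
\left\{\begin{aligned}
-dK_t&=\big[G(t,K_t,L_t,H_t)+Q_t-\Gamma_t\big]dt-\sum_{i=1}^{d_1}L^i_tdW^i_t-\int_ZH_t(\theta)\tilde\mu(d\theta,dt),\\
K_T&=M,
\end{aligned}\right.
\end{equation}
where $\Gamma$ is $S^n$-valued and progressively measurable, with $\int_0^T|\Gamma_t|dt<\infty$ a.s.

A \emph{solution of the BSRDEJ} is a triple $(K,L,H)\in\cH$ such that $\hat N(t,K_t)$ is invertible a.e.\ a.s.\ and \eqref{eq:gamma} holds with $\Gamma_t=R(t,K_t)$. This is equation (5.17) of \cite{Meng}, with the transposes in $\hat B$ placed as in (5.11) of that paper.

\subsection{Existence and uniqueness}

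\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:1} and \ref{ass:2}, the BSRDEJ has exactly one solution $(K,L,H)\in\cH$ with $K\ge0$. This solution is $\FF^*$-adapted, and almost surely $0\le K_t\le cI$ for all $t$. It is also the only solution in $\cH$ whose gain $U(t,K_t)$ is bounded.
\end{thm}

The statement in \cite{Meng} leaves the uniqueness class implicit. There the gain is defined only for $K\ge0$, and the uniqueness proof uses its boundedness. Theorem \ref{thm:main} needs just one of these two conditions, and Remark \ref{rmk:ex} shows that they cannot both be dropped. The proof uses one lemma.

\begin{lem}\label{lem:id}
Let $(K,L,H)\in\cH$ satisfy \eqref{eq:gamma}, and let $u$ be an admissible control with state $X$ started at $(t,x)$. Assume either that $u_s=-V_sX_{s-}$ with $V$ bounded and predictable, or that $K$ is bounded. If
\[
\rho_s:=\la\hat N(s,K_s)u_s,u_s\ra+2\la\hat B(s,K_s)u_s,X_s\ra+\la\Gamma_sX_s,X_s\ra\ge0\quad\text{a.e.\ a.s.},
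\]
then
\begin{equation}\label{eq:id}
J(t,x;u)=\la K_tx,x\ra+\EE_t\int_t^T\rho_s\,ds .
\end{equation}
In particular, if $\Gamma\ge0$, then almost surely $K_t\le cI$ for all $t$.
\end{lem}

\begin{proof}
Write $\sigma^i=C^iX+D^iu$ and $j=EX$ for the noise coefficients in \eqref{eq:state}. By It\^o's formula, $\la K_sX_s,X_s\ra$ is a local martingale plus the time integral of
\begin{equation}\label{eq:ito}
\begin{aligned}
&\la(\Gamma-G-Q)X,X\ra+2\la KX,AX+Bu\ra+\sum_{i=1}^d\big(\la K\sigma^i,\sigma^i\ra+2\la L^iX,\sigma^i\ra\big)\\
&\qquad+\int_Z\big(2\la HX,j\ra+\la(K+H)j,j\ra\big)d\nu .
\end{aligned}
\end{equation}
For every $i$ either $L^i=0$ or $D^i=0$. So, by the definitions of $G$, $\hat B$ and $\hat N$, the expression \eqref{eq:ito} equals $\rho-\la QX,X\ra-\la Nu,u\ra$. Put
\[
Y_s=\la K_sX_s,X_s\ra+\int_t^s\big(\la Q_rX_r,X_r\ra+\la N_ru_r,u_r\ra\big)dr .
\]
Then $\EE_tY_{\tau_k}=\la K_tx,x\ra+\EE_t\int_t^{\tau_k}\rho_sds$ along an increasing sequence of stopping times that a.s.\ equal $T$ for large $k$. The variable $\sup_s|Y_s|$ is integrable: in the first case $K\in\cS^2$ and $X\in\cS^4$, and in the second $K$ is bounded and $X\in\cS^2$. Dominated convergence on the left and monotone convergence on the right give \eqref{eq:id}.

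If $\Gamma\ge0$, take $V=0$. Then $\la K_tx,x\ra\le J(t,x;0)\le c|x|^2$ a.s., by Lemma \ref{lem:zero}. Since $K$ is right continuous, one null set serves for all $(t,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\varepsilon>0$ with $\varepsilon\sum_i|D^i|^2\le\delta/2$, and put
\[
\cK=\{K\in S^n:0\le K\le cI\},\qquad \varphi(K)=\big(1-\varepsilon^{-1}\dist(K,\cK)\big)^+ .
\]
On the bounded set $\{\varphi>0\}$ we have $K\ge-\varepsilon I$, and so $\hat N\ge\frac\delta2I$. On this set, therefore, $R\ge0$, and $U$ and $R$ are bounded and Lipschitz in $K$, uniformly in $(t,\omega)$. Define
\[
U_\varphi=\varphi U,\qquad R_\varphi=\varphi(2-\varphi)R,
\]
both being zero where $\varphi=0$. Then $U_\varphi$ is bounded and $R_\varphi\ge0$. Also $R_\varphi$ is uniformly Lipschitz on all of $S^n$, because the factor $\varphi(2-\varphi)$ is bounded and Lipschitz and vanishes outside $\{\varphi>0\}$. The map $G$ is linear in $(K,L,H)$ with uniformly bounded norm. By Lemma \ref{lem:bsde} and Remark \ref{rmk:star}, the \emph{damped equation}
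\begin{equation}\label{eq:damped}
\text{\eqref{eq:gamma} with }\ \Gamma_t=R_\varphi(t,K_t)
\end{equation}
has a unique solution $(K,L,H)\in\cH$, and this solution is $\FF^*$-adapted.

\emph{Existence.} Since $R_\varphi\ge0$, Lemma \ref{lem:id} gives $K\le cI$. Now start at any $(t,x)$ and use the feedback $u_s=-U_\varphi(s,K_{s-})X_{s-}$, which is admissible by Lemma \ref{lem:sde}. By \eqref{eq:key} we have $\rho=0$, so
\[
\la K_tx,x\ra=J(t,x;u)\ge0 .
\]
By right continuity, almost surely $K_t\in\cK$ for all $t$. Thus $\varphi(K_t)=1$, and $(K,L,H)$ solves the BSRDEJ and has a bounded gain.

\emph{Uniqueness.} Let $(\bar K,\bar L,\bar H)\in\cH$ solve the BSRDEJ with $\bar K\ge0$. Then $R(t,\bar K_t)\ge0$, so Lemma \ref{lem:id} gives $\bar K\le cI$. Hence $\varphi(\bar K_t)=1$, the triple solves \eqref{eq:damped}, and it equals $(K,L,H)$. Finally, any solution $\bar K$ with a bounded gain is nonnegative, because the feedback $u_s=-U(s,\bar K_{s-})X_{s-}$ gives $\rho=0$ in Lemma \ref{lem:id}.
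\end{proof}

The same identity solves the control problem.

\begin{cor}\label{cor}
Under Assumptions \ref{ass:1} and \ref{ass:2}, let $K$ be given by Theorem \ref{thm:main}. Then Problem \ref{pro} has the unique optimal control $u_t=-U(t,K_{t-})X_{t-}$, and the minimal cost is $\la K_0x,x\ra$.
\end{cor}

\begin{proof}
For every admissible $u$ we have $\rho=\la\hat N(u+UX),u+UX\ra\ge\delta|u+UX|^2$. As $K$ is bounded, \eqref{eq:id} gives $J(0,x;u)\ge\la K_0x,x\ra$, with equality exactly when $u=-UX$ a.e.\ a.s. Since the gain is bounded, Lemma \ref{lem:sde} shows that exactly one admissible control has this property.
\end{proof}

\begin{rmk}\label{rmk:ex}
Uniqueness fails in the whole of $\cH$. Take $T=1$, $n=m=d=d_1=1$ and $B=N=1$, and let all other data vanish. Then $\hat N=1$, and for $H=0$ the BSRDEJ reads
\begin{equation}\label{eq:ex}
dK_t=K_t^2dt+L_tdW_t,\qquad K_1=0 .
\end{equation}
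Zero is a solution. We build a second one from a martingale of the classical doubling type.

Put $t_k=1-2^{-k}$. For $k\ge1$ choose an event of probability $1/8$ determined by the increment of $W$ over the first half of $[t_{k-1},t_k]$. Let $\Omega_k$ be the intersection of the first $k$ of these events, with $\Omega_0=\Omega$. Let $\eta$ be the continuous martingale on $[0,1)$ with $\eta_{t_k}=8^k\mathbf 1_{\Omega_k}$, and write $d\eta=z\,dW$. Define
\[
a_t=1+\int_0^t\eta_sds,\qquad K=-\eta/a,\qquad L=-z/a .
\]
Then $dK=K^2dt+L\,dW$ on $[0,1)$. Almost surely $K$ and $L$ vanish near $t=1$, so \eqref{eq:ex} holds.

On $[t_k,t_{k+1}]$ both processes vanish outside $\Omega_k$. On $\Omega_k$ we have, on this interval, $0\le\eta\le8^{k+1}$ and $a\ge4^k/2$. The last bound is clear for $k=0$, and for $k\ge1$ it holds because $\eta=8^k$ on the second half of $[t_{k-1},t_k]$. Hence $|K|\le2^{k+4}\mathbf 1_{\Omega_k}$ on $[t_k,t_{k+1}]$. Using also $\EE\eta_{t_{k+1}}^2=8^{k+1}$, we get
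\[
\EE\sup_t|K_t|^2\le\sum_{k\ge0}4^{k+4}\,8^{-k}<\infty,\qquad
\EE\int_0^1L_t^2dt\le\sum_{k\ge0}4\cdot16^{-k}\,8^{k+1}<\infty .
\]
So $(K,L,0)\in\cH$ is a solution with $K_0=-1$.
\end{rmk}

\subsection{Control in the jump term}

This subsection is not needed for Theorem \ref{thm:main}. Let $F$ be a bounded $\FF^*$-predictable field of $n\times m$ matrices, and replace the jump coefficient in \eqref{eq:state} by $E_s(\theta)X_{s-}+F_s(\theta)u_s$. The BSRDEJ keeps its form, with $U$ and $R$ now built from
\begin{align*}
\hat B(t,K,H)&=\hat B(t,K)+\int_Z\big(HF+E^*(K+H)F\big)d\nu,\\
\hat N(t,K,H)&=\hat N(t,K)+\int_ZF^*(K+H)F\,d\nu .
\end{align*}
The unknown $H$ now appears inside the inverse. This difficulty was pointed out in \cite{Meng} and resolved in \cite{ZDM}. We take from \cite{ZDM} the observation that $K_{t-}+H_t(\theta)$ is the value of $K$ after a jump, and we claim novelty only for the proof of the next result.

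\begin{thm}
Under Assumptions \ref{ass:1} and \ref{ass:2}, and with $F$ bounded and $\FF^*$-predictable, this BSRDEJ has exactly one solution in $\cH$ with $K\ge0$. It is $\FF^*$-adapted and satisfies $K\le cI$.
\end{thm}

\begin{proof}
For bounded feedbacks, Lemma \ref{lem:id} holds with the new $\hat B$ and $\hat N$: put $j=EX+Fu$ in \eqref{eq:ito}. In the Hilbert space $S^n\times L^2(\nu;S^n)$ consider the bounded set
\[
\cK'=\{(K,H):K\in\cK\ \text{and}\ K+H(\theta)\in\cK\ \text{for $\nu$-a.e.\ }\theta\}.
\]
The maps $\hat B$ and $\hat N-N$ are linear in $(K,H)$ with uniformly bounded norms, and $\hat N\ge\delta I$ on $\cK'$. Hence $\hat N\ge\frac\delta2I$ within some fixed distance $\varepsilon>0$ of $\cK'$. Put $\varphi=(1-\varepsilon^{-1}\dist(\cdot,\cK'))^+$. As before, $U_\varphi$ is bounded and $R_\varphi$ is nonnegative and uniformly Lipschitz. So the damped equation has a unique solution in $\cH$, and it is $\FF^*$-adapted.

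Lemma \ref{lem:id}, applied with $V=0$ and with $V_s=U_\varphi(s,K_{s-},H_s)$, shows that this solution has $K_t\in\cK$ for all $t$. Applied with $V=0$, it shows the same for any solution of the BSRDEJ with $K\ge0$, provided that $\hat N>0$ along that solution. Both this proviso and the equality $\varphi=1$ come from the following fact.

\emph{If a triple in $\cH$ satisfies \eqref{eq:gamma} and $K$ stays in a closed set $\mathcal C\subset S^n$, then $K_{t-}+H_t(\theta)\in\mathcal C$ for almost every $(t,\omega,\theta)$.}

Indeed, let $\Lambda$ be the predictable set where the conclusion fails. At each atom $(\theta,t)$ of $\mu$ we have $K_{t-}+H_t(\theta)=K_t\in\mathcal C$. Therefore
\[
\EE\int_0^T\!\!\int_Z\mathbf 1_\Lambda\,\nu(d\theta)dt=\EE\int_0^T\!\!\int_Z\mathbf 1_\Lambda\,\mu(d\theta,dt)=0 .
\]

Taking for $\mathcal C$ the cone of nonnegative matrices gives $\hat N\ge\delta I$ along any nonnegative solution of the BSRDEJ. Taking $\mathcal C=\cK$ then gives $\varphi(K_{t-},H_t)=1$ a.e.\ a.s., both for such a solution and for the solution of the damped equation. Hence the latter solves the BSRDEJ, and every nonnegative solution coincides with it.
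\end{proof}

\end{document}
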